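# How Many Estimators Are Computationally Sufficient for Joint Matrix Estimation with Sparsity and Fusion?

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint estimators of sparse symmetric matrices with sign-invariant convex losses share a block diagonal reduction of their input. In related denoising problems much more is true: one penalized fit determines every other estimator in the family. We determine, to leading order, how far the matrix problem is from having this property. Consider a list of estimators, fixed in advance, that have positive $L_1$ penalties and return solutions on the inputs in question. If their outputs determine the whole family on blocks of size $b\ge3$, then the list has at least $2\lfloor (b-2)^2/4\rfloor+2$ members. This holds for any number of matrices and for every Group Lasso or Generalized Lasso fusion penalty. For $L_q$ Group Lasso penalties with $q<\infty$, we construct a list of $\binom{b-1}{2}+1$ estimators that suffices when each block is connected, in every matrix, by entries exceeding four times the penalty level. The same length suffices for the remaining penalties on bounded inputs under stronger separation conditions. On these inputs the optimal length is therefore $b^2/2-O(b)$, or asymptotically one estimator for each distinct entry of a block. Without separation, no finite list with smooth generators suffices.

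## 1 Introduction

An analyst with covariance matrices from several related populations may want to estimate precision matrices, covariance matrices and principal subspaces, all under the same sparsity and fusion penalties. Each task is a separate convex program. It is natural to ask how much of the work can be done once and then reused.

Screening gives one answer. Thresholding the input identifies a block diagonal structure for the Graphical Lasso (Witten et al., 2011; Mazumder & Hastie, 2012) and for its joint versions (Danaher et al., 2014; Yang et al., 2015; Tang et al., 2015). Vu (2018b) introduced computational sufficiency and showed that the single-matrix rule applies to every convex loss invariant under sign changes of the variables. Sasan & Vu (2026) extended this to several matrices coupled by a fusion penalty. Their reduction, joint single-linkage thresholding, is shared by the entire family. After it is applied, each estimator still has its own penalized problem to solve.

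For vector denoising there is a stronger answer. Dümbgen & Kovac (2009) found that total variation penalized likelihood estimates are transformations of the penalized least squares estimate. Vu (2018a, Theorem 6.1) extended this to Generalized Lasso penalties, for losses invariant under a reflection group associated with the penalty. There, one member of the family is computationally sufficient for all the others, so one can fit it and discard the data. For matrices, Fattahi & Sojoudi (2019) gave conditions under which the Graphical Lasso has a closed form in terms of the soft-thresholded covariance matrix.

We ask whether the theorem of Sasan & Vu can be strengthened in this way. Can their reduction be replaced by the output of one well-chosen estimator, or of a few? Counting dimensions does not rule this out, since a single fit has as many coordinates as the input. We show that the number of fits needed is nevertheless quadratic in the block size.

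The framework is due to Vu (2018b), and the family and its reduction are due to Sasan & Vu (2026). Borsuk–Ulam arguments are familiar in recovery from continuous measurements (see Krieg et al., 2024) and in list replicability (Chase et al., 2023). We use the characteristic class method for products of spheres (Fadell & Husseini, 1988; see also Chan et al., 2019), together with the known cohomology of generalized real Bott manifolds (see Dsouza & Uma, 2017). One algebraic step uses the Cartier operator in the manner of Fedder (1983). Our upper bound uses a pigeonhole argument over shifted thresholds, similar to rounding arguments in replicable learning (Dixon et al., 2023). To our knowledge, the bounds below, the mod 2 computation behind them and the convex generators that attain them are new.

### 1.1 Contributions

We study the shortest list of estimators whose outputs are computationally sufficient for the family of Sasan & Vu. Lists are fixed before the data are seen, and their members must have solutions on the inputs considered. Our results are as follows.

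1. Any $2\lfloor(b-2)^2/4\rfloor+1$ estimators have a common blind spot. At some input, an entry inside a block of size $b$ can be moved without changing any of their solution sets, although another member of the family detects the move.

2. We construct $\binom{b-1}{2}+1$ estimators that together recover the reduction on separated inputs with blocks of size at most $b$. The separation conditions are given in Section 3.2. This length depends on neither the dimension nor the number of matrices, and it exceeds the optimum by at most $\lfloor(b-3)/2\rfloor$.

3. For smooth generators, some separation is necessary. No finite list of them is sufficient on all positive definite inputs, even with blocks of size at most three.

Section 2 recalls the family, Section 3 states the results, and Section 4 describes their algorithmic consequences. Section 5 discusses their scope. The appendix contains the proofs.

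**Notation** Let $\mathcal X$ be the space of $K$-tuples of symmetric $d\times d$ matrices, with the trace inner product summed over the tuple and the corresponding norm $\|\cdot\|$. For $\mathbb X\in\mathcal X$, we write $\mathbb X^{(k)}$ for its $k$th matrix and $\mathbb X_{ij}\in\mathbb R^K$ for the vector of $(i,j)$ entries. For a pair $f=\{i,j\}$ we also write $\mathbb X_f$. The largest absolute entry is $\|\mathbb X\|_\infty$. For $i\ne j$, the tuple $\mathbb E^k_{ij}$ has ones in positions $(i,j)$ and $(j,i)$ of its $k$th matrix and zeros elsewhere.

## 2 Joint Estimators and Their Shared Reduction

### 2.1 The Family of Estimators

Fix $\lambda_1>0$ and $\lambda_2\ge0$. The combined sparsity and fusion penalty on an entry $y\in\mathbb R^K$ is
$$p(y)=\lambda_1\|y\|_1+\lambda_2\|y\|_q\qquad\text{or}\qquad p(y)=\lambda_1\|y\|_1+\lambda_2\|By\|_1 .$$
The first is the *Group Lasso* case, with $1\le q\le\infty$. The second is the *Generalized Lasso* case, with an arbitrary matrix $B$, and includes the Fused Lasso on any graph.

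**Definition 2.1** (Sasan & Vu, 2026). A *generator* is a proper closed convex function $A$ on symmetric matrices such that $A(D\theta D)=A(\theta)$ for every diagonal sign matrix $D$. Its estimator is $T_A(\mathbb X)=\arg\min_\Theta\mathcal L_A(\mathbb X,\Theta)$, where
$$\mathcal L_A(\mathbb X,\Theta)=\sum_{k=1}^KA(\Theta^{(k)})-\langle\mathbb X,\Theta\rangle+\sum_{i,j}p(\Theta_{ij}).\tag{2.1}$$
The family $\mathcal M$ consists of all $T_A$ for the fixed penalty $p$.

The set $T_A(\mathbb X)$ may be empty or have several elements. The family contains the joint versions of the Graphical Lasso, Fantope sparse PCA, sparse covariance estimation and the penalized Ising likelihood.

### 2.2 Joint Single-Linkage Thresholding

Let $H=\partial p(0)$ be the dual unit ball of $p$, and define the *penalty level*
$$\Lambda=\max_{z\in H}\|z\|_\infty .$$
Thus $[-\lambda_1,\lambda_1]^K\subseteq H\subseteq[-\Lambda,\Lambda]^K$. In the Group Lasso case, $\Lambda=\lambda_1+\lambda_2$.

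The *screening graph* of $\mathbb X$ joins $i\neq j$ when $\mathbb X_{ij}\notin H$. We call its connected components *blocks*. The reduction $R(\mathbb X)$ sets all entries between different blocks to zero.

**Theorem 2.2** (Sasan & Vu, 2026, Theorem 3.3). *If $T\in\mathcal M$ and $\Theta\in T(R(\mathbb X))$, then zeroing the entries of $\Theta$ between different blocks gives an element of $T(\mathbb X)$.*

## 3 Computationally Sufficient Lists

### 3.1 Sufficiency of a List

We apply the definition of computational sufficiency (Vu, 2018b) to the statistic formed by the outputs of several estimators.

**Definition 3.1.** A list $T_1,\dots,T_m\in\mathcal M$ is *sufficient* on $\mathcal U\subseteq\mathcal X$ if each $T_l$ is nonempty on $\mathcal U$ and, for every $T\in\mathcal M$, there is a set-valued function $f_T$ such that
$$f_T\big(T_1(\mathbb X),\dots,T_m(\mathbb X)\big)\subseteq T(\mathbb X)\qquad\text{for all }\mathbb X\in\mathcal U,$$
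with the left side nonempty whenever the right side is. We write $N(\mathcal U)$ for the least length of a sufficient list.

The function $f_T$ receives the complete solution sets, and it need not be continuous or efficient. In the denoising families of Vu (2018a), the analogous least length is one.

### 3.2 The Length of a Shortest Sufficient List

We use two classes of inputs. Let $\tau>\Lambda$.

- $\mathcal U_b(\tau)$ consists of the inputs whose blocks have at most $b$ vertices and in which, for every $k$, each block is connected by the pairs with $|\mathbb X^{(k)}_{ij}|>\tau$.
- $\mathcal V_b(\tau,M)$ consists of the $\mathbb X\in\mathcal U_b(\tau)$ with $\|\mathbb X\|_\infty\le M$ and $|\mathbb X^{(k)}_{11}-\mathbb X^{(k')}_{11}|>3\Lambda$ for all $k\ne k'$.

The first condition asks only for a spanning tree of large entries in each block. The tree may vary with $k$ and with the input, and the other entries of the block are unrestricted. The condition on $\mathbb X_{11}$ lets a generator, which is common to all populations, tell them apart.

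**Theorem 3.2.** *Let $K\ge1$, $3\le b\le d$, $\tau>\Lambda$ and $M>2b\tau+4K\Lambda$. For every penalty in Section 2.1, and every set $\mathcal U$ containing the positive definite tuples in $\mathcal V_b(\tau,M)$,*
$$N(\mathcal U)\ \ge\ 2\left\lfloor\frac{(b-2)^2}{4}\right\rfloor+2.\tag{3.1}$$
*Conversely,*
$$N(\mathcal U)\ \le\ \binom{b-1}{2}+1\tag{3.2}$$
*in each of the following cases:*

*(a) the penalty is a Group Lasso with $q<\infty$, $\tau>3\Lambda$, and $\mathcal U\subseteq\mathcal U_b(\tau)$;*

*(b) the penalty is a Generalized Lasso or a Group Lasso with $q=\infty$, $\tau\ge2b^2\Lambda$, and $\mathcal U\subseteq\mathcal V_b(\tau,M)$.*

*The generators in (3.2) can be taken finite, differentiable and strictly convex.*

Both bounds apply to $\mathcal U_b(\tau)$ in case (a) and to $\mathcal V_b(\tau,M)$ in case (b), with or without a restriction to positive definite inputs. Case (a) includes the single-matrix $L_1$ problem. The bounds differ by $\lfloor(b-3)/2\rfloor$.

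| Block size $b$ | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Lower bound | 2 | 4 | 6 | 34 | 4804 |
| Upper bound | 2 | 4 | 7 | 37 | 4852 |

**No sufficient member** For $d\ge3$, no single member of $\mathcal M$ is sufficient on the positive definite inputs. Replacing least squares by a specially designed loss does not restore the conclusion of Vu (2018a).

**Dependence on signal strength** The lower bound holds for arbitrarily large $\tau$. It therefore persists when the block structure is unambiguous.

**Dependence on $d$ and $K$** On separated inputs, both bounds involve only the block size. The same list serves all blocks and all populations at once.

### 3.3 Common Blind Spots

The lower bound comes from an explicit compact set of inputs. Fix $t>\Lambda$ and diagonal matrices $G^{(1)},\dots,G^{(K)}$. Let $\Xi$ range over the symmetric matrices with zero diagonal that vanish outside the leading $b\times b$ submatrix and satisfy
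$$\max_{i<j}|\Xi_{ij}|=t\qquad\text{for each }j=2,\dots,b.\tag{3.3}$$
Let $\mathcal S$ be the set of tuples $(G^{(1)}+\Xi,\dots,G^{(K)}+\Xi)$. Each of the vertices $2,\dots,b$ is joined to an earlier vertex by an entry of magnitude $t$, so $\{1,\dots,b\}$ is a block. Write $\mathbb E=\mathbb E^1_{1b}$.

**Theorem 3.3.** *Let $3\le b\le d$ and $m\le2\lfloor(b-2)^2/4\rfloor+1$. Let $T_1,\dots,T_m$ be estimators of the form (2.1), each with its own generator, fusion penalty and tuning parameters. Suppose that each has $L_1$ parameter at least $\delta>0$ and is nonempty on a neighborhood of $\mathcal S+[-\delta,\delta]\,\mathbb E$. Then there is $\mathbb X\in\mathcal S$ such that*
$$T_l(\mathbb X+u\mathbb E)=T_l(\mathbb X)\qquad\text{for all }l\text{ and all }|u|<\delta.$$
*Moreover, some single-valued $T\in\mathcal M$ satisfies $T(\mathbb X+u\mathbb E)\ne T(\mathbb X)$ for every $u\neq0$.*

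The reason is topological. The set $\mathcal S$ is a product of spheres of total dimension $\binom{b-1}{2}$. Changing the sign of variable $b$ changes the sign of the $(1,b)$ entry of every estimate. We show that almost $\binom{b-1}2$ functions with this symmetry must have a common zero. The $L_1$ penalty then turns a common zero into an interval on which all the estimates are constant.

### 3.4 Inputs Without Separation

Call a generator *smooth* if its subdifferential has at most one element at every point. Examples are least squares, the Graphical Lasso, the Ising model and covariance estimation with a log-determinant barrier.

**Theorem 3.4.** *Let $d\ge3$. For every $K$ and every penalty in Section 2.1, no finite list with smooth generators is sufficient on the positive definite inputs whose blocks have at most three vertices.*

## 4 Algorithmic Consequences

### 4.1 General Recipe

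The list in Theorem 3.2(a) consists of penalized least squares and $\binom{b-1}2$ further estimators. Least squares reveals the large entries. The other estimators use products along paths of large entries to push the estimates of small entries away from zero. Each uses a different cutoff for "large", and for every small entry at least one cutoff works.

Given their outputs $\Theta_l$ and generators $A_l$, any member of $\mathcal M$ can be computed as follows.

1. Take the union of the supports of the $\Theta_l$. This is exactly the block pattern.
2. For each $(i,j)$ within a block and each $k$, choose $l$ with $(\Theta_l^{(k)})_{ij}\ne0$.
3. Recover $\mathbb X^{(k)}_{ij}=[\nabla A_l(\Theta_l^{(k)})]_{ij}+\partial_kp((\Theta_l)_{ij})$, where $\partial_k$ is the $k$th partial derivative.
4. Apply Theorem 2.2 to the recovered $R(\mathbb X)$.

By (3.1), any other scheme based on a fixed list of fits saves at most $\lfloor(b-3)/2\rfloor$ of them on $\mathcal U_b(\tau)$.

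### 4.2 Example: A Grid of Standard Fits

Suppose a data holder releases joint Graphical Lasso, joint sparse PCA and both joint sparse covariance estimators described by Sasan & Vu (2026). Each is fitted on a prespecified grid of 100 tuning parameters with $\lambda_1>0$. All 400 fits exist on positive definite inputs.

Theorem 3.3 applies once $b\ge31$. There are then two positive definite inputs with identical releases on which some other member of $\mathcal M$ gives different answers. Releasing the single tuple $R(\mathbb X)$ would have determined that member.

## 5 Discussion

The estimators in $\mathcal M$ share a reduction of the data, but no short list of their outputs can take its place. On separated inputs the required length is $b^2/2-O(b)$, and it is known exactly for $b=3$ and $b=4$.

**Scope of the results.** The lower bounds are worst-case statements about lists fixed in advance. They do not cover a procedure that chooses later generators after seeing earlier fits. They also concern the whole family $\mathcal M$: the estimator that detects a blind spot is constructed in the proof and need not be a standard one. The upper bound counts estimators and makes no claim about running time. Its generators involve sums over paths.

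Three questions remain open. The first is the exact length for $b\ge5$. The second is whether the additional separation in Theorem 3.2(b) can be removed. The third is how long a list must be on unrestricted inputs when nonsmooth generators are allowed. The lower bound (3.1) applies there, but we have no matching construction.

---

# Appendix

## A Some Concepts from Convex Analysis

### A.1 Optimality and Existence

Recall that $\partial p(y)=\{z\in H:\langle z,y\rangle=p(y)\}$. Let $\mathcal Z=\{\mathbb Z\in\mathcal X:\mathbb Z_{ij}\in H\text{ for all }i,j\}$.

**Lemma A.1.** *We have $\Theta\in T_A(\mathbb X)$ if and only if some $\mathbb Y\in\mathcal X$ satisfies*
$$\mathbb Y^{(k)}\in\partial A(\Theta^{(k)})\ \text{ for all }k,\qquad\mathbb X_{ij}-\mathbb Y_{ij}\in\partial p(\Theta_{ij})\ \text{ for all }i,j.\tag{A.1}$$
*If $\mathbb Y$ satisfies (A.1) for one minimizer, then it does so for every minimizer.*

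*Proof.* The penalty is finite, so the first claim is the subdifferential sum rule. For the second, evaluate the subgradient inequalities in (A.1) at another minimizer. Their slacks are nonnegative and sum to the difference of the objective values, which is zero. Each inequality is therefore tight, and the same subgradients are valid at the other minimizer. ∎

We call $\mathbb Y$ a *certificate*. It lies in $\mathbb X-\mathcal Z$, so $\|\mathbb X-\mathbb Y\|_\infty\le\Lambda$.

**Lemma A.2.** *If $T_A$ is nonempty on a neighborhood of a compact set $\mathcal K$, then there are $\rho>0$ and $c$ such that $\mathcal L_A(\mathbb X,\Theta)\ge\rho\|\Theta\|-c$ for all $\mathbb X\in\mathcal K$ and all $\Theta$.*

*Proof.* The concave function $\mathbb X\mapsto\inf_\Theta\mathcal L_A(\mathbb X,\Theta)$ is finite near $\mathcal K$, hence continuous there. So it is at least some $-c$ on a closed $\rho$-neighborhood of $\mathcal K$. Thus $\mathcal L_A(\mathbb X,\Theta)-\langle\mathbb W,\Theta\rangle\ge-c$ whenever $\|\mathbb W\|\le\rho$. Choose $\mathbb W$ to maximize the inner product. ∎

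A *regular potential* is a finite, differentiable, strictly convex, sign-invariant function $\Phi$ on symmetric matrices with $\Phi(Y)/\|Y\|\to\infty$ as $\|Y\|\to\infty$. Its convex conjugate $A=\Phi^*$ has the same properties, and $\nabla A=(\nabla\Phi)^{-1}$ (Rockafellar, 1970, Theorem 26.6). Consequently $T_A$ has exactly one value $\Theta$ at each input, and this value determines the certificate through
$$\Theta^{(k)}=\nabla\Phi(\mathbb Y^{(k)}).\tag{A.2}$$
By Theorem 2.2, $\Theta$ vanishes between different blocks.

### A.2 Generators That Reveal Small Entries

Fix thresholds $a_{ij}=a_{ji}\ge0$ with maximum $a>0$, and define soft-thresholding by
$$\sigma(Y)_{ij}=\operatorname{sign}(Y_{ij})\,(|Y_{ij}|-a_{ij})_+ .$$
For each pair $f$ of distinct vertices, let $g_f$ be an odd $C^\infty$ function that vanishes on a neighborhood of $[-a_f,a_f]$ and is constant for large positive arguments. For $i\ne j$, set
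$$w_{ij}(Y)=w_{ji}(Y)=\sum_\pi c_\pi\prod_{f\in\pi}g_f(Y_f).$$
The sum is over simple paths between $i$ and $j$ in the complete graph, and the $c_\pi$ are arbitrary real coefficients. Let each $w_{ii}$ be a constant.

Choose an odd, compactly supported $C^\infty$ function $\chi$ with $\chi(y)=y$ on $[-a,a]$, and put
$$\psi(Y)=\sum_{i,j}\chi(Y_{ij})\,w_{ij}(Y).$$
The norm of the gradient of $\psi$ and the operator norm of its Hessian are bounded by some $L\ge1$.

**Lemma A.3.** *Let $\varepsilon>0$ satisfy $2\varepsilon L\le1$ and $8\varepsilon L^2a\le1$, and let $\eta=4\varepsilon^2L^2$. Then*
$$\Phi=\beta+\varepsilon\psi,\qquad\text{where}\quad\beta(Y)=\tfrac12\|\sigma(Y)\|^2+\tfrac\eta2\|Y\|^2,$$
*is a regular potential. If $|Y_{ij}|\le a_{ij}$ and $|w_{ij}(Y)|\ge1$, then $|[\nabla\Phi(Y)]_{ij}|\ge\varepsilon/2$.*

*Proof.* Replacing $Y$ by $DYD$ multiplies both $\chi(Y_{ij})$ and $w_{ij}(Y)$ by $D_{ii}D_{jj}$. So $\Phi$ is sign-invariant. It is continuously differentiable, and along any line it is twice differentiable except at finitely many points.

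Call an entry *inactive* at $Y$ if $|Y_{ij}|\le a_{ij}$. Near $Y$, none of the functions $w_{ij}$ depends on the inactive entries. Also, $\chi''$ vanishes at those entries. Hence the Hessian of $\psi$ is zero on the subspace of inactive entries.

Split a direction as $V=V'+V''$, where $V''$ is its inactive part. Where it exists, the second derivative of $\Phi$ along $V$ is at least
$$\|V'\|^2+\eta\|V\|^2-\varepsilon L\big(\|V'\|^2+2\|V'\|\|V''\|\big).$$
Since $2\varepsilon L\|V'\|\|V''\|\le\frac12\|V'\|^2+2\varepsilon^2L^2\|V''\|^2$, this is at least $\frac\eta2\|V\|^2$. Thus $\Phi$ is strongly convex and is a regular potential.

At an inactive entry, $[\nabla\Phi(Y)]_{ij}=\eta Y_{ij}+\varepsilon w_{ij}(Y)$. The last claim follows from $\eta a\le\varepsilon/2$. ∎

**Lemma A.4.** *Suppose $i\ne j$ are joined by a path $\pi$ with $|\mathbb X^{(k)}_f|>\Lambda$ for all $f\in\pi$. Then some single-valued $T\in\mathcal M$ satisfies $T(\mathbb X+u\mathbb E^k_{ij})\ne T(\mathbb X)$ for every $u\ne0$.*

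*Proof.* We first find a regular potential whose estimate at $\mathbb X$ has $\Theta^{(k)}_{ij}\ne0$. If $|\mathbb X^{(k)}_{ij}|>\Lambda$, then $\frac12\|Y\|^2$ works, because it gives $\Theta=\mathbb Y$.

Otherwise $\pi$ does not use the pair $\{i,j\}$. Take $a_{ij}=2\Lambda$ and all other thresholds zero. Take $c_\pi=1$ and all other coefficients zero. For $f\in\pi$, choose $g_f(y)=1$ for $y\ge|\mathbb X^{(k)}_f|-\Lambda$. The certificate then satisfies $|\mathbb Y^{(k)}_{ij}|\le2\Lambda$ and $|w_{ij}(\mathbb Y^{(k)})|=1$. Lemma A.3 and (A.2) give $\Theta^{(k)}_{ij}\ne0$.

If $\mathbb X+u\mathbb E^k_{ij}$ had the same estimate, it would have the same certificate. Two elements of $\partial p(\Theta_{ij})$ would then differ by $u$ in coordinate $k$ and agree elsewhere. Both have inner product $p(\Theta_{ij})$ with $\Theta_{ij}$, so $u\,\Theta^{(k)}_{ij}=0$. ∎

## B Proof of Theorem 3.3

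Part 1 is a computation with polynomials over $\mathbb F_2$. Part 2 converts it into a Borsuk–Ulam theorem for $\mathcal S$. Part 3 applies that theorem to the estimators. Throughout, let
$$r=\lfloor(b-2)/2\rfloor,\qquad s=\lceil(b-2)/2\rceil,$$
so that $rs=\lfloor(b-2)^2/4\rfloor$.

### B.1 Part 1: A computation modulo two

Work in $\mathbb F_2[x_2,\dots,x_b]$, with the convention $x_1=0$. Define
$$F_j=\prod_{i<j}(x_i+x_j),\qquad J=(F_2,\dots,F_b).$$

**Lemma B.1.** *We have $x_b^{2rs+1}\notin J$.*

*Proof.* For $b=3$ the claim is $x_3\notin(x_2,x_3^2)$. Assume $b\ge4$, so that $r,s\ge1$, and suppose that $x_b^{2rs+1}\in J$.

*Step 1: halving the exponent.* Let $\mathcal C$ be the Cartier operator. This is the linear map that sends $\prod_{j=2}^bx_j^{2\alpha_j+1}$ to $\prod_{j=2}^bx_j^{\alpha_j}$ and sends all other monomials to zero. It satisfies $\mathcal C(u^2v)=u\,\mathcal C(v)$.

Put $\Delta=\prod_jF_j$. Since $F_j^2$ divides $\Delta F_j$, we have
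$$\mathcal C(\Delta J)\subseteq J.\tag{B.1}$$
Define
$$P=\{2,\dots,r+1\},\quad Q=\{r+2,\dots,b-2\},\quad U=Q\cup\{b\},\quad W=P\cup\{b-1\}.$$
Then $|Q|=s-1$, $|U|=s$ and $|W|=r+1$. Write $x_U=\prod_{j\in U}x_j$, and similarly $x_Q$.

By the Vandermonde identity, $\Delta$ is the sum of the monomials obtained by assigning the exponents $1,\dots,b-1$ bijectively to $x_2,\dots,x_b$. Such a monomial, multiplied by $x_U$, has all exponents odd exactly when $U$ receives $2,4,\dots,2s$ and $W$ receives $1,3,\dots,2r+1$. Therefore
$$\mathcal C(x_U\Delta)=\det(x_j^l)_{j\in U,\,1\le l\le s}\ \det(x_j^l)_{j\in W,\,0\le l\le r}.$$
This is the product of $x_i+x_j$ over all pairs lying on the same side of the bipartition $(\{1\}\cup U,\ W)$.

Factor $F_j=F_j'F_j''$, where $F_j''$ collects the factors with $i$ on the same side as $j$. Then $\mathcal C(x_U\Delta)=\prod_jF''_j$. Applying (B.1) to $x_b^{2rs+1}x_Q\Delta=(x_b^{rs})^2x_U\Delta$ gives
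$$x_b^{rs}\prod_jF_j''\in J.\tag{B.2}$$

*Step 2: cancellation.* The remaining factors are
$$F'_j=x_j\quad(j\in P),\qquad F'_j=\prod_{i\in P}(x_i+x_j)\quad(j\in Q),$$
$$F'_{b-1}=x_{b-1}\prod_{i\in Q}(x_i+x_{b-1}),\qquad F'_b=(x_{b-1}+x_b)\prod_{i\in P}(x_i+x_b).$$
All have positive degree.

Consider any sequence of homogeneous polynomials, indexed by $j=2,\dots,b$, whose $j$th member involves only $x_2,\dots,x_j$ and is monic of positive degree in $x_j$. Its quotient ring is finite dimensional. It is therefore a homogeneous system of parameters, and hence a regular sequence in every order. It follows that $F_j''$ is either $1$ or a nonzerodivisor modulo
$$I_j=(F'_2,\dots,F'_{j-1},F_{j+1},\dots,F_b).$$
So $vF_j''\in I_j+(F'_jF_j'')$ implies $v\in I_j+(F'_j)$. Applying this to (B.2) for $j=2,\dots,b$ in turn yields
$$x_b^{rs}\in(F'_2,\dots,F'_b).\tag{B.3}$$

*Step 3: a nonzero coefficient.* Write $y=x_{b-1}$ and $z=x_b$. In the quotient by the ideal in (B.3), the variables indexed by $P$ vanish. The other relations become
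$$x_i^r=0\quad(i\in Q),\qquad y\prod_{i\in Q}(y+x_i)=0,\qquad z^r(z+y)=0.$$
These relations are monic and triangular. A basis therefore consists of the monomials with degree less than $r$ in each $x_i$, less than $s$ in $y$, and at most $r$ in $z$.

The last relation gives $z^{rs}=z^ry^{r(s-1)}$. Divide $y^{r(s-1)}$ by $y\prod_{i\in Q}(y+x_i)$. The coefficient of $y^{s-1}$ in the remainder is the complete homogeneous symmetric polynomial of degree $(r-1)(s-1)$ in the $s-1$ variables $x_i$, $i\in Q$. Modulo the $x_i^r$, only its term $x_Q^{r-1}$ survives.

Thus $z^{rs}$ contains the basis monomial $x_Q^{r-1}y^{s-1}z^r$ with coefficient one. This contradicts (B.3). ∎

### B.2 Part 2: A Borsuk–Ulam theorem

Write $D\mathbb XD$ for the tuple obtained by conjugating every matrix by $D$.

**Lemma B.2.** *Let $\varphi:\mathcal S\to\mathbb R^m$ be continuous, with $\varphi(D\mathbb XD)=D_{11}D_{bb}\,\varphi(\mathbb X)$ for every diagonal sign matrix $D$. If $m\le2rs+1$, then $\varphi$ has a zero.*

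*Proof.* We use two standard facts about real line bundles $L_i$ on a compact manifold, with first Stiefel–Whitney classes $x_i$ in mod 2 cohomology.

- The cohomology ring of the projective bundle $\mathbb P(\bigoplus_iL_i)$ is obtained from that of the base by adjoining the class $x$ of the tautological line bundle, subject to the single relation $\prod_i(x+x_i)=0$.
- If $\bigoplus_iL_i$ has a nowhere zero section, then $\prod_ix_i=0$.

By (3.3), the column $(\Xi_{ij})_{i<j}$ ranges over the boundary of a cube in $\mathbb R^{j-1}$. Let $\mathcal S_j$ be the product of these spheres for columns $2,\dots,j$. The sign changes of variables $2,\dots,j$ act freely on $\mathcal S_j$, because the support of $\Xi$ is connected on $\{1,\dots,j\}$. Let $\mathcal Q_j$ be the quotient, with $\mathcal Q_1$ a point.

Let $L_i$ be the line bundle on $\mathcal Q_j$ associated with the character $D\mapsto D_{ii}$, so that $L_1$ is trivial. Sign changes of the earlier variables multiply the $i$th coordinate of column $j$ by $D_{ii}$. The sign change of variable $j$ acts antipodally on that column and fixes the earlier columns. Hence
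$$\mathcal Q_j=\mathbb P(L_1\oplus\dots\oplus L_{j-1})\quad\text{over }\mathcal Q_{j-1},$$
with tautological bundle $L_j$. The first fact gives, by induction,
$$H^*(\mathcal Q_b;\mathbb F_2)=\mathbb F_2[x_2,\dots,x_b]/J.$$

The map $\varphi$ defines a section of $L_b^{\oplus m}$. If it had no zero, the second fact would give $x_b^m\in J$, contrary to Lemma B.1. ∎

### B.3 Part 3: From a common zero to a blind spot

Let $\mathcal L_l$ be the objective of $T_l$. Remove part of its penalty on one entry by setting
$$\widetilde{\mathcal L}_l(\mathbb X,\Theta)=\mathcal L_l(\mathbb X,\Theta)-2\delta|\Theta^{(1)}_{1b}|=\min_{u=\pm\delta}\mathcal L_l(\mathbb X+u\mathbb E,\Theta).$$
This function is closed and convex in $\Theta$, because the $L_1$ parameter is at least $\delta$. Lemma A.2 gives $\widetilde{\mathcal L}_l(\mathbb X,\Theta)\ge\rho\|\Theta\|-c$ uniformly over $\mathbb X\in\mathcal S$.

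For $0<\mu\le1$, let $\Theta_{l,\mu}(\mathbb X)$ be the unique minimizer of $\widetilde{\mathcal L}_l(\mathbb X,\Theta)+\mu\|\Theta\|^2$. It is continuous in $\mathbb X$ by strong convexity. It commutes with sign conjugation by uniqueness. Apply Lemma B.2 to the $(1,b)$ entries of the first matrices of these $m$ minimizers. We obtain $\mathbb X_\mu\in\mathcal S$ at which all $m$ entries vanish.

Comparison with a fixed point of the domain, together with the uniform lower bound, shows that the $\Theta_{l,\mu}(\mathbb X_\mu)$ are bounded. Along a sequence $\mu\to0$ we may therefore assume that $\mathbb X_\mu\to\mathbb X\in\mathcal S$ and that all $m$ minimizers converge. By lower semicontinuity, each $\widetilde{\mathcal L}_l(\mathbb X,\cdot)$ has a minimizer with $\Theta^{(1)}_{1b}=0$.

Now write
$$\mathcal L_l(\mathbb X+u\mathbb E,\Theta)=\widetilde{\mathcal L}_l(\mathbb X,\Theta)+2\big(\delta|\Theta^{(1)}_{1b}|-u\,\Theta^{(1)}_{1b}\big).$$
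For $|u|<\delta$, the last term is nonnegative and vanishes exactly when $\Theta^{(1)}_{1b}=0$. Hence
$$T_l(\mathbb X+u\mathbb E)=\{\Theta\in\arg\min\widetilde{\mathcal L}_l(\mathbb X,\cdot):\Theta^{(1)}_{1b}=0\},$$
which does not depend on $u$.

Finally, vertices $1$ and $b$ are joined by a path of entries of magnitude $t>\Lambda$. Lemma A.4 supplies the estimator $T$. ∎

## C Proof of Theorem 3.2

### C.1 Part 1: The lower bound

Construct $\mathcal S$ with $t=2\tau$ and $G^{(k)}=(2b\tau+4k\Lambda)I$. Its matrices are strictly diagonally dominant, and its entries are smaller than $M$ in magnitude. The $(1,1)$ entries of different matrices differ by at least $4\Lambda$. Since $0$ is interior to $H$, small perturbations preserve the blocks. So $\mathcal U$ contains a neighborhood of $\mathcal S$.

Take any list of length at most $2\lfloor(b-2)^2/4\rfloor+1$ whose members are nonempty on $\mathcal U$. Theorem 3.3, applied with small $\delta$, gives two inputs in $\mathcal U$ on which the list agrees and a single-valued $T\in\mathcal M$ differs. No $f_T$ as in Definition 3.1 can exist. This proves (3.1).

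### C.2 Part 2: Construction of the list

Assume $\tau>3\Lambda$, and set
$$n=\binom{b-1}2,\qquad\gamma=\frac{\tau-3\Lambda}{3n+1},\qquad a=2\Lambda+\gamma.$$
For $l=1,\dots,n$, apply the construction of Section A.2 with the following choices.

- All thresholds equal $a$.
- All $g_f$ equal one function $g_l$, which is $0$ on $[0,\,a+(3l-2)\gamma]$ and $1$ on $[a+(3l-1)\gamma,\,\infty)$.
- The coefficients $c_\pi$ are distinct members of $\{1,2,4,\dots\}$.
- All $w_{ii}$ equal $1$.

Choose a common $L$ for the resulting functions $\psi_l$. Choose $\varepsilon$ as in Lemma A.3, small enough that also
$$2\varepsilon KL\Lambda d\le\gamma^2.\tag{C.1}$$
This gives regular potentials $\Phi_l=\beta+\varepsilon\psi_l$ with a common $\beta$. Add $\Phi_0(Y)=\frac12\|Y\|^2$.

**Lemma C.1.** *Let $\mathbb X\in\mathcal U_b(\tau)$. Let $\overline{\mathbb Y},\mathbb Y_0,\dots,\mathbb Y_n\in\mathbb X-\mathcal Z$ satisfy*
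$$\|\sigma(\mathbb Y_l)-\sigma(\overline{\mathbb Y})\|_\infty\le\gamma\qquad(l=1,\dots,n).\tag{C.2}$$
*Then for every $k$ and all $i,j$ in the same block, some $l\in\{0,\dots,n\}$ satisfies*
$$\big|[\nabla\Phi_l(\mathbb Y_l^{(k)})]_{ij}\big|\ge\min(\gamma,\varepsilon/2).$$

*Proof.* We drop the superscript $k$. If $|X_{ij}|>\Lambda+\gamma$, take $l=0$. Otherwise $|(Y_l)_{ij}|\le a$ for every $l$. By Lemma A.3, it is then enough to find $l\ge1$ for which the function $w_{ij}$ of $\Phi_l$ satisfies $|w_{ij}(Y_l)|\ge1$. This is immediate if $i=j$, so assume $i\neq j$.

Choose a spanning tree of the block with $|X_f|>\tau$ on all its edges. It does not contain $\{i,j\}$. Put $v_f=|\sigma(\overline Y)_f|$. On tree edges,
$$v_f>\tau-\Lambda-a=3n\gamma.$$
We have $v_f=0$ for $f=\{i,j\}$, and also for every pair with exactly one endpoint in the block.

The block contains at most $\binom{b-1}2-1=n-1$ other pairs. So one of the $n$ disjoint intervals
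$$\big((3l-3)\gamma,\ 3l\gamma\big),\qquad l=1,\dots,n,$$
contains $v_f$ for no pair $f$ meeting the block.

For this $l$, (C.2) gives $g_l((Y_l)_f)\in\{0,1,-1\}$ on all pairs meeting the block. The value is $\pm1$ on the tree and $0$ on pairs leaving the block. Thus $w_{ij}(Y_l)$ is a signed sum of distinct powers of two, in which the tree path from $i$ to $j$ contributes a term. It is therefore a nonzero integer. ∎

### C.3 Part 3: Group Lasso penalties with $q<\infty$

Use the $n+1$ generators $A_l=\Phi_l^*$. At $\mathbb X\in\mathcal U_b(\tau)$, let $\Theta_l$ be their estimates and $\mathbb Y_l$ their certificates. Let $\overline{\mathbb Y}$ minimize $\sum_k\beta(\mathbb Y^{(k)})$ over $\mathbb X-\mathcal Z$. We apply gradients to tuples matrix by matrix.

For $l\ge1$, (A.1) and (A.2) give $\langle\nabla\Phi_l(\mathbb Y_l),\overline{\mathbb Y}-\mathbb Y_l\rangle\ge0$. Optimality of $\overline{\mathbb Y}$ gives $\langle\nabla\beta(\overline{\mathbb Y}),\mathbb Y_l-\overline{\mathbb Y}\rangle\ge0$. Soft-thresholding is nondecreasing and 1-Lipschitz, so
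$$\begin{aligned}
\|\sigma(\mathbb Y_l)-\sigma(\overline{\mathbb Y})\|^2
&\le\langle\nabla\beta(\mathbb Y_l)-\nabla\beta(\overline{\mathbb Y}),\ \mathbb Y_l-\overline{\mathbb Y}\rangle\\
&\le\varepsilon\langle\nabla\psi_l(\mathbb Y_l),\ \overline{\mathbb Y}-\mathbb Y_l\rangle\ \le\ 2\varepsilon KL\Lambda d .
\end{aligned}$$
By (C.1), condition (C.2) holds.

Lemma C.1 now shows that every entry within a block, in each of the $K$ matrices, is nonzero in some $\Theta_l$. All entries between blocks vanish in every $\Theta_l$. So the outputs determine the blocks.

For $q<\infty$, the partial derivative $\partial_kp(y)$ exists whenever $y_k\ne0$. If $(\Theta_l^{(k)})_{ij}\neq0$, then (A.1) gives
$$\mathbb X^{(k)}_{ij}=[\nabla A_l(\Theta_l^{(k)})]_{ij}+\partial_kp((\Theta_l)_{ij}).$$
The outputs thus determine $R(\mathbb X)$, and Theorem 2.2 proves case (a).

### C.4 Part 4: Generalized Lasso penalties and $q=\infty$

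Here $H$ is a polytope, and a nonzero entry of an estimate need not determine the corresponding subgradient. We address this by putting the estimates for different populations on different scales.

For a face $F$ of $H$, let $\operatorname{lin}F=\operatorname{span}(F-F)$. There are finitely many nonzero subspaces that are intersections of such spaces. Fix one nonzero vector in each. Choose $\Gamma\ge1$ so that every chosen vector $v$ satisfies
$$\|v\|_1\le\Gamma|v_k|\qquad\text{whenever }v_k\ne0.\tag{C.3}$$

For a constant $\kappa$ chosen below, use the conjugates of the regular potentials
$$\widehat\Phi_l(Y)=\exp\big(\kappa Y_{11}+\Phi_l(Y)\big),\qquad l=0,\dots,n.$$
Let $\Theta_l$ and $\mathbb Y_l$ be their estimates and certificates at $\mathbb X\in\mathcal V_b(\tau,M)$. Then
$$(\Theta_l^{(k)})_{ij}=\widehat\Phi_l(\mathbb Y_l^{(k)})\Big(\kappa\,\mathbf 1_{\{i=j=1\}}+[\nabla\Phi_l(\mathbb Y_l^{(k)})]_{ij}\Big).\tag{C.4}$$
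Since $\tau\ge2b^2\Lambda\ge(3n+4)\Lambda$, we have $\gamma\ge\Lambda$. So (C.2) holds with $\overline{\mathbb Y}=\mathbb X$, and Lemma C.1 applies.

Let $c$ bound all $|\Phi_l|$ and $\|\nabla\Phi_l\|_\infty$ on $\{\|Y\|_\infty\le M+\Lambda\}$. If $\mathbb X^{(k')}_{11}<\mathbb X^{(k)}_{11}$, then the corresponding entries of $\mathbb Y_l$ are in the same order and differ by more than $\Lambda$. Hence
$$\widehat\Phi_l(\mathbb Y_l^{(k)})\ge e^{\kappa\Lambda-2c}\,\widehat\Phi_l(\mathbb Y_l^{(k')}).$$

For $(i,j)\ne(1,1)$, the bracket in (C.4) has magnitude at most $c$. For the index $l$ given by Lemma C.1, it has magnitude at least $\min(\gamma,\varepsilon/2)$. For $(i,j)=(1,1)$, it lies in $[\kappa/2,\,2\kappa]$ once $\kappa\ge2c$.

A sufficiently large $\kappa$, independent of $\mathbb X$, therefore has the following property. For every $k$ and all $i,j$ in the same block, some $l$ satisfies
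$$(\Theta_l^{(k)})_{ij}\ne0,\qquad|(\Theta_l^{(k)})_{ij}|\ge\Gamma\,|(\Theta_l^{(k')})_{ij}|\quad\text{whenever }\mathbb X^{(k')}_{11}<\mathbb X^{(k)}_{11}.\tag{C.5}$$
As in Part 3, the outputs determine the blocks.

Suppose $\mathbb X'\in\mathcal V_b(\tau,M)$ has the same outputs, and hence the same blocks and certificates. Suppose also that $\mathbb X'_{ij}\neq\mathbb X_{ij}$ for some $i,j$ in one block. By (A.1), the difference belongs to
$$V=\bigcap_l\operatorname{lin}\partial p((\Theta_l)_{ij}).$$
So $V\ne\{0\}$. Its chosen vector $v$ is orthogonal to every $(\Theta_l)_{ij}$, because $\operatorname{lin}\partial p(y)$ is orthogonal to $y$.

Take $k$ in the support of $v$ with the largest $\mathbb X^{(k)}_{11}$. Take $l$ from (C.5), and put $y=(\Theta_l)_{ij}$. By (C.3) and (C.5),
$$\sum_{k'\ne k}|v_{k'}y_{k'}|\le\frac{\|v\|_1-|v_k|}{\Gamma}\,|y_k|<|v_ky_k|.$$
This contradicts $\langle v,y\rangle=0$. Hence $R(\mathbb X')=R(\mathbb X)$, and Theorem 2.2 proves case (b). ∎

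## D Proof of Theorem 3.4

Choose $z\in H$ and $k$ with $|z_k|=\Lambda$. For $0\le\alpha\le1$, let $\mathbb X_\alpha$ have all diagonal entries equal to $5\Lambda$, entries $(1,2)$ and $(2,3)$ equal to $(1+\alpha)z$, and all other off-diagonal entries zero. These inputs lie in the interior of the class in the theorem. Fix a finite list with smooth generators whose members are nonempty on that class, and consider one member $T_A$.

**The certificate at $\alpha=0$ is diagonal** Replace a minimizer at $\mathbb X_0$ by its diagonal part, which is the average of its sign conjugates. By convexity, this does not increase the generator terms. It removes the off-diagonal terms $p(\Theta_{ij})-\langle(\mathbb X_0)_{ij},\Theta_{ij}\rangle$, which are nonnegative because $(\mathbb X_0)_{ij}\in H$. So there is a diagonal minimizer.

By Lemma A.1, the matrices of any certificate at $\mathbb X_0$ are subgradients of $A$ at diagonal matrices. The subdifferential at a diagonal matrix is sign-invariant and, by smoothness, has at most one element. That element is therefore diagonal.

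**Nearby certificates are almost diagonal** Choose a minimizer $\Theta_\alpha$ and a certificate $\mathbb Y_\alpha$ at $\mathbb X_\alpha$. The minimizers are bounded by Lemma A.2, and the certificates are within $\Lambda$ of the inputs. Subdifferentials have closed graphs, so every limit point of $\mathbb Y_\alpha$ as $\alpha\to0$ is a certificate at $\mathbb X_0$. Hence $(\mathbb Y_\alpha)_{13}\to0$.

Since the list is finite, we can fix $\alpha>0$ such that $\|(\mathbb Y_\alpha)_{13}\|_\infty<\lambda_1/2$ for all its members.

**A common blind spot** For $|u|<\lambda_1/2$, the $(1,3)$ entry of $\mathbb X_\alpha+u\mathbb E^k_{13}-\mathbb Y_\alpha$ lies in the interior of $H$. Condition (A.1) at this entry then says exactly that $\Theta_{13}=0$, whatever the value of $u$. The other conditions in (A.1) do not involve $u$. So $\mathbb Y_\alpha$ remains a certificate, and Lemma A.1 gives
$$T_A(\mathbb X_\alpha+u\mathbb E^k_{13})=T_A(\mathbb X_\alpha)$$
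for every member of the list.

The path $1,2,3$ has entries of magnitude $(1+\alpha)\Lambda>\Lambda$ in the $k$th matrix. By Lemma A.4, a single-valued member of $\mathcal M$ distinguishes these two inputs for every $u\ne0$. Both inputs are in the class for small $u$, so the list is not sufficient. ∎
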